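\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\IT}{\mathbb{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\osc}{\operatorname{osc}}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\title{Point defects and the critical integrability of force errors\\ in the Adaptive Biasing Force method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leli\`evre, Maurin and Monmarch\'e proved that a uniformly small error on the force has a small effect on the free energy computed by the Projected Adaptive Biasing Force algorithm. We determine how far the uniform norm can be weakened to an $L^q$ norm. We consider stationary states of the overdamped algorithm on the $n$-dimensional torus, with or without projection, when the reaction coordinate consists of $m<n$ coordinates. The critical exponent for the free energy is $n-m+1$, whereas it is $n-m$ for conservative errors. For $q<n-m+1$ and a smooth potential, every continuous profile is approximately the output of a linearly stable stationary state, for a force with arbitrarily small $L^q$ error. When $m=1$, an error confined to two small balls shifts free energy differences by any prescribed amount, in every stationary state. We also find all pairs $(p,q)$, with $1<p<\infty$, for which a small $L^q$ error on the force controls the $L^p$ error on the mean force.
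\end{abstract}

\section{Introduction}

Sections~\ref{subsec:setting} and~\ref{subsec:ABF} recall the Adaptive Biasing Force (ABF) method and what is known of its robustness. Section~\ref{subsec:average} describes the question studied here and its relation to earlier work.

\subsection{Setting}\label{subsec:setting}

The configuration space is the unit torus $\IT^n=\IT^m\times\IT^d$, with $m,d\ge1$ and $n=m+d$. The reaction coordinate is $\xi(x,y)=x$. The temperature is fixed, and we take $\beta=1$ after rescaling. A potential $V\in\mathcal C^2(\IT^n)$ defines a Boltzmann--Gibbs measure $\mu\propto e^{-V}$, a free energy and a biased density:
\[
A_V(x)=-\ln\int_{\IT^d}e^{-V(x,y)}\,\dd y,\qquad \pi_V(x,y)=e^{A_V(x)-V(x,y)}.
\]
We write $A=A_V$ for the free energy of the exact potential. For a function $\pi$ on $\IT^n$, set $\pi^\xi(x)=\int\pi(x,y)\,\dd y$. A probability density is \emph{flat} if $\pi^\xi\equiv1$. The density $\pi_V$ is flat, and $\nabla A=\int\nabla_xV\,\pi_V\,\dd y$.

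\subsection{The Adaptive Biasing Force method with an inexact force}\label{subsec:ABF}

Suppose that the simulation uses a force $\F=(\F_1,\F_2)\in\mathcal C^1(\IT^n,\IR^m\times\IR^d)$ in place of $-\nabla V$. We call
\[
\E=\F+\nabla V
\]
the \emph{error}. It is \emph{conservative} if it is the gradient of a function on $\IT^n$. The law of the ABF process \cite{DP,HC}, or of its projected variant (PABF) \cite{AL}, solves
\begin{equation}\label{eq:ABF}
\partial_t\pi_t=\Delta\pi_t-\nabla\cdot\big((\F+B_t)\pi_t\big),\qquad B_t=\mathsf PG_t,\qquad G_t=-\frac1{\pi_t^\xi}\int_{\IT^d}\F_1\,\pi_t\,\dd y .
\end{equation}
Here $\mathsf P$ is the identity for ABF, and the Helmholtz projection of $L^2(\IT^m,\IR^m)$ onto gradients for PABF. A vector field $B$ on $\IT^m$ is always identified with the field $(B(x),0)$ on $\IT^n$. In a stationary state, the \emph{computed free energy} is the function $H$, defined up to a constant, whose gradient is the Helmholtz projection of $G$.

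Convergence for exact forces is studied in \cite{LRS,AL}, and more recently, for a partially biased version, in \cite{BCCHL}. General forces are considered by Leli\`evre, Maurin and Monmarch\'e \cite{LMM}. They show that stationary states exist \cite[Theorem~1]{LMM}. They also show \cite[Proposition~3]{LMM} that, if $\|\E\|_\infty\le1$, all stationary states of PABF satisfy
\begin{equation}\label{eq:LMM}
\|\nabla H-\nabla A\|_p\le K\|\E\|_\infty,\qquad 1\le p<\infty,
\end{equation}
with $K$ depending on $V$ and $p$.

\subsection{Errors which are small on average}\label{subsec:average}

The accuracy of a force field is usually known only on average. This is the case for machine-learned forces, several of which are non-conservative by design \cite{BLC}. We therefore ask when $\|\E\|_\infty$ can be replaced by $\|\E\|_q$. Since $\mu$ and $\pi_V$ are bounded above and below, this norm is equivalent to a test error on exact samples.

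The proof of \eqref{eq:LMM} relies on bounds for invariant measures of diffusions with drift in $L^q$, $q>n$, and it is observed in \cite{LMM} that these bounds fail for $q\le n$. One could thus expect the threshold to be $n$. For the free energy, we show that it is $d+1=n-m+1$, and that conservative errors only require $q>d$.

The following picture explains the gap. A narrow and deep spurious well would produce a peak in the histogram of $x$. To flatten this peak, the algorithm raises a barrier. The bias depends on $x$ only, so the barrier extends over all values of $y$, and the well becomes the only way through it. A small vortex inside the well then does a fixed amount of work at each crossing, and the algorithm records this work as a free energy difference.

It is well known that a force error located on an existing barrier can change the relative weights of two metastable regions; see \cite{KHR} in the context of score matching. Limitations of sampled errors for conservative learned forces are discussed in \cite{AY} and \cite[Appendix~B]{Kang}. In our examples $V$ needs no barrier and may be constant, because the barrier is built by the algorithm. To our knowledge, neither this effect nor a version of \eqref{eq:LMM} with $q\le n$ has been established before.

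\medskip
\noindent\textbf{Outline of this paper.} The results are stated in Section~\ref{sec:main}. Section~\ref{sec:cons} contains two lemmas and treats conservative errors. The non-conservative examples are constructed in Section~\ref{sec:defects}. The matching upper bounds are proved in Section~\ref{sec:upper}.

\section{Main results}\label{sec:main}

\subsection{Stationary states and preliminary inequalities}

Norms $\|\cdot\|_q$ are taken with respect to the Lebesgue measure, and $q'$ is the conjugate exponent of $q$. Besides the usual Sobolev inequalities, we use two classical facts.

First, if $g\in L^1(\IT^n,\IR^n)$ and $\Delta v=\nabla\cdot g$, then $v-\int v=\mathcal Kg$. The operator $\mathcal K$ is the convolution with a kernel that belongs to $L^s$ for $s<n/(n-1)$. By the Calder\'on--Zygmund theorem,
\begin{equation}\label{eq:CZ}
\|\nabla v\|_s\le C_s\|g\|_s,\qquad \|\mathsf Pf\|_s\le C_s\|f\|_s,\qquad 1<s<\infty .
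\end{equation}
Second, let $v>0$ be a weak solution of $\Delta v=\nabla\cdot(vf)$ in a ball of radius $2\ell$, with $\ell|f|\le C_0$. By Harnack's inequality \cite[Theorem~8.20]{GT}, the oscillation of $\ln v$ on the concentric ball of radius $\ell$ is bounded in terms of $n$ and $C_0$.

A \emph{stationary state} $(\pi,B)$ is a time-independent weak solution of \eqref{eq:ABF} in which $\pi\in W^{1,2}(\IT^n)$ is a continuous positive probability density. Since $G$ is bounded, \eqref{eq:CZ} gives successively $B\in L^s$, $\pi\in W^{1,s}$, $B\in W^{1,s}$ and $\pi\in W^{2,s}$ for all $s<\infty$. This justifies the integrations by parts below. Moreover $\pi$ is flat \cite[Proposition~1]{LMM}. Indeed $\Delta\pi^\xi=\nabla\cdot((B-G)\pi^\xi)$ and $\nabla\cdot(B-G)=0$, so testing against $\pi^\xi$ gives $\nabla\pi^\xi=0$.

For a flat density $\pi$ and a vector field $f=(f_1,f_2)$ on $\IT^n$, set
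\[
\Pi f=\mathsf P\int_{\IT^d}f_1\,\pi\,\dd y .
\]
This is the orthogonal projection in $L^2(\pi)$ onto the range of $\mathsf P$. By Jensen's inequality and \eqref{eq:CZ}, it is bounded on $L^p(\pi)$ for $1<p<\infty$, uniformly in $\pi$. In a stationary state, $B=-\Pi\F$.

Finally, a smooth stationary state is \emph{linearly stable} if every smooth solution of the linearization of \eqref{eq:ABF} with zero total mass tends to zero exponentially fast in $L^2$.

\subsection{Statements of the results}

All the statements hold for both ABF and PABF. We begin with a scalar reaction coordinate, for which $d+1=n$.

\begin{theo}\label{thm:point}
Let $m=1$ and $V\in\mathcal C^2(\IT^n)$. Let $(x_j,y_j)$, $1\le j\le N$, be points of $\IT^n$ with distinct $x_j$, and let $S:\IT\to\IR$ be constant on each component of $\IT\setminus\{x_1,\dots,x_N\}$. For small $R>0$ there is a force $\F_R\in\mathcal C^1$ with the following properties.
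\begin{itemize}
\item[(i)] The error $\E_R=\F_R+\nabla V$ vanishes outside the sets $\{|x-x_j|<R,\ |y-y_j|<R\}$, and $|\E_R|\le CR^{-1}\ln^2R$. In particular $\|\E_R\|_q\to0$ as $R\to0$, for all $q<n$.
\item[(ii)] In every stationary state, for a suitable choice of the constant in $H$,
\[
|H(x)-A(x)-S(x)|\le\begin{cases}C_kR^k\ \text{ for every }k&\text{if }\min_j|x-x_j|\ge R,\\ 2\ln^2R&\text{otherwise.}\end{cases}
\]
\end{itemize}
The constants $C$ and $C_k$ depend neither on $R$ nor on the stationary state.
\end{theo}

Thus $H\to A+S$ in every $L^p$, $p<\infty$. Two defects are enough to shift the free energy of a whole interval by any prescribed amount. The next result shows that the shift is due to the adaptive bias.

\begin{prop}\label{prop:unbiased}
In the setting of Theorem~\ref{thm:point}, assume $n\ge3$. Let $\nu_R$ be the invariant density of the unbiased diffusion with drift $\F_R$. Then, up to additive constants, $-\ln\nu_R^\xi\to A$ locally uniformly on $\IT\setminus\{x_1,\dots,x_N\}$.
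\end{prop}

For general $m$, the defects are placed along submanifolds of codimension $d+1$.

\begin{theo}\label{thm:profile}
Let $V\in\mathcal C^\infty(\IT^n)$, $A^*\in\mathcal C^0(\IT^m)$, $1\le q<d+1$, $1\le p<\infty$ and $\varepsilon>0$. There exist a smooth force $\F$ and a smooth pair $(\pi,\nabla H)$, which is a linearly stable stationary state of both algorithms, such that
\[
\|\F+\nabla V\|_q\le\varepsilon,\qquad\|H-A^*\|_p\le\varepsilon .
\]
\end{theo}

When $d<q<d+1$, no conservative error can have this effect.

\begin{prop}\label{prop:cons}
Let $V\in\mathcal C^2(\IT^n)$. If $q>d$ and $\E$ is conservative, then $\inf_{c\in\IR}\|H-A-c\|_q\le C\|\E\|_q$, where $C$ depends only on $m,d,q$. If $1\le q<d$ and $A^*$ is smooth, there are conservative errors tending to zero in $L^q$ for which $H\to A^*$ uniformly, up to constants.
\end{prop}

We turn to upper bounds. The error is always a reliable indicator when it is measured under the law that the inexact algorithm itself samples.

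\begin{prop}\label{prop:post}
Let $V\in\mathcal C^2(\IT^n)$ and $1<p<\infty$. There is $K>0$ such that, for every $\F\in\mathcal C^1$ and every stationary state $(\pi,B)$,
\[
\|B-\nabla A\|_p+\|\pi-\pi_V\|_1\le K\Big\|\int_{\IT^d}|\E|\,\pi\,\dd y\Big\|_p\le K\|\E\|_{L^p(\pi)} .
\]
\end{prop}

Together with integrability estimates on $\pi$, this gives the exact range of validity of \eqref{eq:LMM}. For $1<p<\infty$, set
\[
q_*(p)=\begin{cases}p+d&\text{if }p\le m,\\ n&\text{if }m\le p\le n,\\ p&\text{if }p\ge n.\end{cases}
\]

\begin{theo}\label{thm:range}
Let $V\in\mathcal C^2(\IT^n)$ and $1<p<\infty$.
\begin{itemize}
\item[(i)] If $q\ge q_*(p)$, there are $K,\varepsilon_0>0$ such that, for every $\F\in\mathcal C^1$ with $\|\E\|_q\le\varepsilon_0$ and every stationary state $(\pi,B)$,
\[
\|B-\nabla A\|_p+\|\pi-\pi_V\|_1\le K\|\E\|_q .
\]
\item[(ii)] If $1\le q<q_*(p)$, there is a sequence of conservative errors along which $\|\E\|_q\to0$ and $\|B-\nabla A\|_p\to\infty$.
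\end{itemize}
\end{theo}

Our last statement concerns the free energy itself, and the reweighted averages $\hat I_\psi=\int\psi e^{-H}\pi\big/\int e^{-H}\pi$, which are also estimated in \cite[Proposition~3]{LMM}.

\begin{cor}\label{cor}
Let $V\in\mathcal C^2(\IT^n)$. The following bounds hold in every stationary state once $\|\E\|_q\le\varepsilon_0$, with $K,\varepsilon_0>0$ depending on $V$ and $q$.
\begin{itemize}
\item[(i)] If $q>d+1$, or if $q=d+1$ and $m=1$, then $\inf_{c\in\IR}\|H-A-c\|_1\le K\|\E\|_q$.
\item[(ii)] If $q\ge n$, then $\sup_{|\psi|\le1}|\hat I_\psi-\int\psi\,\dd\mu|\le K\|\E\|_q$.
\end{itemize}
For $1\le q<n$, the supremum in (ii) need not tend to zero with $\|\E\|_q$.
\end{cor}

Theorem~\ref{thm:profile} and Corollary~\ref{cor}(i) identify $d+1$ as the critical exponent for the free energy. The amplitude in Theorem~\ref{thm:point} is also optimal up to the logarithmic factor. An error of size $o(1/R)$ with the same support tends to zero in $L^n$, and is therefore harmless.

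\begin{rem}
For $m\ge2$ we do not settle the endpoint $q=d+1$ in Corollary~\ref{cor}(i), and Theorem~\ref{thm:profile} describes one stationary state rather than all of them. The constants $K$ come from a compactness argument and are not explicit. We do not estimate the time needed to reach stationarity.
\end{rem}

\section{Conservative errors}\label{sec:cons}

Section~\ref{subsec:lemmas} gives an entropy estimate and introduces the wells used in the examples. Section~\ref{subsec:consproofs} applies them to conservative errors.

\subsection{Intermediate results}\label{subsec:lemmas}

The first lemma is a stationary form of the entropy computations of \cite{LRS,AL}, with an error term. It applies to any reference potential.

\begin{lem}\label{lem:fisher}
For every stationary state $(\pi,B)$ and every $\tilde V\in\mathcal C^2(\IT^n)$,
\[
\int_{\IT^n}\Big|\nabla_y\ln\frac{\pi}{\pi_{\tilde V}}\Big|^2\pi\le\int_{\IT^n}|\F+\nabla\tilde V|^2\,\pi .
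\]
In particular, if $\F=-\nabla\tilde V$, the only stationary state is $(\pi_{\tilde V},\nabla A_{\tilde V})$.
\end{lem}

\begin{proof}
Let $u=\nabla\ln(\pi/\pi_{\tilde V})$ and $\tilde\E=\F+\nabla\tilde V$. Flatness gives $\Pi\nabla\ln\pi=0$ and $\Pi\nabla A_{\tilde V}=\nabla A_{\tilde V}$. Hence
\[
(\F+B)\pi-\nabla\pi=\pi\,(\Id-\Pi)(\tilde\E-u).
\]
This field is divergence-free, so $\langle(\Id-\Pi)(\tilde\E-u),u\rangle_{L^2(\pi)}=0$. It follows that $\|(\Id-\Pi)u\|_{L^2(\pi)}\le\|\tilde\E\|_{L^2(\pi)}$. Since $\Pi u$ has no $y$ component, the inequality is proved. If $\tilde\E=0$, then $\pi/\pi_{\tilde V}$ depends on $x$ only, and it equals $1$ because both densities are flat.
\end{proof}

Fix a smooth even function $a:\IR\to[0,1]$, supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. Fix a smooth, radial, nonincreasing function $b:\IR^d\to[0,1]$, supported in the open unit ball, with $b(y)=1-|y|^2$ for $|y|\le\frac34$. For small $R>0$, set
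\[
\Lambda=\ln^2R,\qquad D=\{y\in\IT^d:\ |y|\le R/\sqrt\Lambda\}.
\]
We write $O(R^\infty)$ for a quantity that is $O(R^k)$ for every $k$. For instance $e^{-c\Lambda}=O(R^\infty)$ when $c>0$. Constants $c,C$ never depend on $R$.

\begin{lem}\label{lem:well}
Let $\alpha:\IT^m\to[0,1]$ be smooth and $W(x,y)=-\Lambda\alpha(x)b(y/R)$. For small $R$, uniformly in $\alpha$ and $x$:
\begin{itemize}
\item[(i)] $-\Lambda\alpha(x)\le A_{V+W}(x)-A(x)\le\min\{0,-\Lambda\alpha(x)+C\sqrt\Lambda\}$;
\item[(ii)] the density $\varrho=\pi_{V+W}(x,\cdot)$ satisfies $\mathrm{Var}_\varrho(g)\le R^{-d-1}\int|\nabla g|^2\varrho$ for all $g\in W^{1,2}(\IT^d)$.
\end{itemize}
\end{lem}

\begin{proof}
We have $e^{A-A_{V+W}}=\int e^{-W}\pi_V\,\dd y\in[1,e^{\Lambda\alpha}]$. On $D$ one has $-W\ge(\Lambda-1)\alpha$, so this integral is also at least $c|D|e^{\Lambda\alpha}$. Since $\ln(1/|D|)\le C\sqrt\Lambda$, (i) follows.

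For (ii) we decompose the weight into level sets, as in \cite{DK}. Up to factors bounded above and below, $\varrho$ is a multiple of $w=\min(e^{-W(x,\cdot)},e^{(\Lambda-1)\alpha(x)})$. Each nonempty set $E=\{w>t\}$ is either $\IT^d$ or a ball containing $D$. Denoting averages by $g_E$ and $g_D$, the Poincar\'e--Wirtinger inequality gives
\[
\int_E|g-g_D|^2\le2\Big(1+\frac{|E|}{|D|}\Big)\int_E|g-g_E|^2\le\frac C{|D|}\int_E|\nabla g|^2 .
\]
Integrate over $t>0$, and note that $1/|D|=o(R^{-d-1})$.
\end{proof}

The lemma concerns one value of $x$ at a time, and it also applies to a well centred at any other point of $\IT^d$.

\subsection{Proofs of Proposition~\ref{prop:cons} and Theorem~\ref{thm:range}(ii)}\label{subsec:consproofs}

In this section $\E=-\nabla W$, so that $H=A_{V+W}$ and $B=\nabla H$ by Lemma~\ref{lem:fisher}.

\begin{proof}[Proof of Proposition~\ref{prop:cons}]
Let $q>d$ and normalize $\int W=0$. By Morrey's inequality on $\IT^d$,
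\[
|A_{V+W}(x)-A(x)|\le\sup_y|W(x,y)|\le C\|W(x,\cdot)\|_{W^{1,q}(\IT^d)} .
\]
Take the $L^q$ norm in $x$ and use $\|W\|_q\le C\|\nabla W\|_q$.

For $q<d$, let $W=-\Lambda b(y/R)+a(|y|/2R)(A^*(x)-V(x,0))$. Then $\|\nabla W\|_q^q\le C\Lambda^qR^{d-q}\to0$. Moreover
\[
\int_{\IT^d}e^{-V-W}\dd y=e^{-A^*(x)}(1+O(R))\int_{|y|\le R}e^{\Lambda b(y/R)}\dd y+O(1),
\]
and the last integral is independent of $x$ and tends to infinity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:range}(ii)]
Let $p_0=\min(p,m)$. If $q<q_*(p)$, then $q<p$ or $q<p_0+d$. In the first case, take rescaled bump functions $W=W(x)$ with $\|\nabla W\|_q\to0$ and $\|\nabla W\|_p\to\infty$, and note that $A_{V+W}=A+W$.

In the second case, choose $N\asymp R^{p_0-m}$ disjoint balls of radius $R$ in $\IT^m$, with centres $x_i$. Take $W$ as in Lemma~\ref{lem:well}, with $\alpha=\sum_ia(|x-x_i|/R)$. Then
\[
\|\nabla W\|_q^q\le CN\Lambda^qR^{n-q}\le C\Lambda^qR^{p_0+d-q}\to0 .
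\]
The function $H-A$ vanishes outside these balls, and is at most $-\Lambda/2$ on the concentric balls of radius $R/2$. The Poincar\'e inequality in each ball yields $\|\nabla(H-A)\|_{p_0}^{p_0}\ge cN\Lambda^{p_0}R^{m-p_0}\to\infty$.
\end{proof}

\section{Non-conservative defects}\label{sec:defects}

Theorem~\ref{thm:point} is proved in Section~\ref{subsec:point}. The force $\F_R$ agrees with $-\nabla V$ outside a set of small volume. We show that it agrees with another gradient outside a set whose probability is negligible in any stationary state. Section~\ref{subsec:unbiased} treats the unbiased dynamics, and Section~\ref{subsec:profile} gives the explicit construction for Theorem~\ref{thm:profile}.

\subsection{Proof of Theorem~\ref{thm:point}}\label{subsec:point}

\begin{proof}
Let $r=\delta R$, where $\delta\in(0,\frac14)$ is fixed in Step~1. Let $S_R$ be a mollification of $S$ with $|S_R'|\le C/r$, equal to $S$ at distance at least $r$ from the points $x_j$. Set $\chi_j(y)=a(|y-y_j|/2r)$. Define a vector field $f$, directed along the $x$ axis, by $f=-S_R'(x)\chi_j(y)$ when $|x-x_j|\le r$, and $f=0$ elsewhere. It is supported in the sets
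\[
Q_j=\{|x-x_j|\le r,\ |y-y_j|\le2r\}.
\]
We take
\[
W=-\Lambda\sum_{j=1}^Na\Big(\frac{x-x_j}R\Big)b\Big(\frac{y-y_j}R\Big),\qquad\F_R=-\nabla(V+W)+f .
\]
Property (i) is clear. Let $(\pi,B)$ be any stationary state.

\medskip\noindent\textbf{Step 1:} We show that the wells are occupied. Fix $x_0\notin\{x_1,\dots,x_N\}$ and set
\[
\phi(x,y)=\ln\pi+V+W-\int_{x_0}^xB,\qquad J=(\F_R+B)\pi-\nabla\pi=(f-\nabla\phi)\pi .
\]
For PABF, $B$ has mean zero and $\phi$ is a function on $\Omega=\IT^n$. For ABF, we consider $\phi$ on $\Omega=[x_0,x_0+1]\times\IT^d$, and we add the two boundary components $Q_0,Q_{N+1}$ to the family $(Q_j)$. In both cases we claim that
\begin{equation}\label{eq:cover}
\phi(\Omega)=\bigcup_j\phi(Q_j).
\end{equation}
The proof balances the flux through level sets, a classical tool for stationary Fokker--Planck equations (see e.g.\ \cite{HJLY}). If \eqref{eq:cover} fails, the interval $\phi(\Omega)$ contains an open interval that meets no $\phi(Q_j)$. Let $\Psi$ be smooth, nondecreasing and nonconstant, with $\Psi'$ supported in that interval. Since $\nabla\cdot J=0$,
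\[
\int_\Omega J\cdot\nabla\Psi(\phi)=0 .
\]
For ABF the boundary terms vanish, because $\Psi(\phi)$ is constant on each boundary component and $\int J_1\,\dd y=B-G=0$. As $\Psi'(\phi)f=0$, we obtain $\int\Psi'(\phi)|\nabla\phi|^2\pi=0$. So $\Psi(\phi)$ is constant on $\Omega$, which is a contradiction.

For $R$ small enough, depending on $\delta$, both $|\nabla(V+W)|$ and $|\F_R|$ are at most $C_0\Lambda/R$, where $C_0$ depends only on $a$ and $b$. Since $m=1$, the bias is $G$ or $G-\int G$, so $|B|\le2C_0\Lambda/R$. For $1\le j\le N$, the set $Q_j$ is convex with diameter at most $5\delta R$. Harnack's inequality along a chain of balls of radius $R/\Lambda$ gives
\[
\osc_{Q_j}\phi\le C_1(1+\delta\Lambda),
\]
with $C_1$ independent of $\delta$. For ABF, the drift is bounded by $2\|\nabla V\|_\infty$ on a fixed neighbourhood of $\{x=x_0\}$, so the oscillations on $Q_0$ and $Q_{N+1}$ are bounded. We now fix $\delta$ such that $NC_1\delta\le1/16$. By \eqref{eq:cover}, $\osc_\Omega\phi\le\Lambda/8$ for small $R$.

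For fixed $x$, the function $\ln(\pi/\pi_{V+W})$ differs from $\phi$ by a constant, and it vanishes somewhere because both densities are flat. Thus $\pi\le e^{\Lambda/8}\pi_{V+W}$. If $|x-x_j|\le r$ and $|y-y_j|\ge R/2$, then $-W\le3\Lambda/4$, and Lemma~\ref{lem:well}(i) gives
\begin{equation}\label{eq:far}
\pi(x,y)\le Ce^{-\Lambda/8+C\sqrt\Lambda}=O(R^\infty).
\end{equation}

\medskip\noindent\textbf{Step 2:} We bound the remaining mass outside $\{\chi_j=1\}$. Set
\[
u=\nabla_y\ln\frac\pi{\pi_{V+W}},\qquad I(x)=\int_{\IT^d}|u|^2\pi\,\dd y,\qquad\kappa=\frac\Lambda{R^2}.
\]
Fix $x$ with $|x-x_j|\le r$, and take $y_j$ as origin. For $|y|\le3R/4$ we have $u=\nabla_y\ln\pi+\nabla_yV+2\kappa y$. Let $\theta$ be a smooth radial nonincreasing cutoff, equal to $1$ for $|y|\le R/2$ and to $0$ for $|y|\ge3R/4$. The weight
\[
\omega(y)=\theta(y)\min\big(1,e^{\kappa(|y|^2-r^2)/2}\big)
\]
satisfies $y\cdot\nabla\omega\le\kappa|y|^2\omega$. For $R\|\nabla V\|_\infty\le1$, an integration by parts and Young's inequality give
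\[
\int(\kappa|y|^2-d-1)\,\omega\pi\,\dd y\le\int\omega\,y\cdot u\,\pi\,\dd y\le\frac\kappa2\int|y|^2\omega\pi\,\dd y+\frac{I(x)}{2\kappa}.
\]
For $|y|\ge r/2$ we have $\kappa|y|^2/2-d-1\ge\delta^2\Lambda/8-d-1\ge1$. For $|y|<r/2$ we have $\omega\le e^{-3\delta^2\Lambda/8}$. Since $\omega=1$ for $r\le|y|\le R/2$, we deduce with \eqref{eq:far} that
\begin{equation}\label{eq:hardy}
\int_{|y-y_j|\ge r}\pi(x,y)\,\dd y\le\frac{R^2}{2\Lambda}I(x)+O(R^\infty).
\end{equation}

\medskip\noindent\textbf{Step 3:} We change the reference potential. Let $\tilde V=V+W+S_R$, so that $\pi_{\tilde V}=\pi_{V+W}$ and $A_{\tilde V}=A_{V+W}+S_R$. The field $\tilde\E=\F_R+\nabla\tilde V$ equals $(1-\chi_j)S_R'$ for $|x-x_j|\le r$ and vanishes elsewhere. By \eqref{eq:hardy} and Lemma~\ref{lem:fisher},
\[
\int|\tilde\E|^2\pi\le\frac C{\delta^2\Lambda}\int_\IT I+O(R^\infty)\le\frac C{\delta^2\Lambda}\int|\tilde\E|^2\pi+O(R^\infty).
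\]
As $\Lambda\to\infty$, both $\int|\tilde\E|^2\pi$ and $\int I$ are $O(R^\infty)$.

Fix $x$, and let $\varrho=\pi_{\tilde V}(x,\cdot)$ and $g=(\pi(x,\cdot)/\varrho)^{1/2}$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:well}(ii),
\[
\Big(\int|\pi-\pi_{\tilde V}|\,\dd y\Big)^2\le\|g-1\|^2_{L^2(\varrho)}\|g+1\|^2_{L^2(\varrho)}=4\mathrm{Var}_\varrho(g)\le R^{-d-1}I(x).
\]
Now $|\nabla\tilde V|\le C\Lambda/R$, and
\[
G-A_{\tilde V}'=\int\partial_x\tilde V\,(\pi-\pi_{\tilde V})\,\dd y-\int\tilde\E_1\,\pi\,\dd y .
\]
Hence $\|G-A_{\tilde V}'\|_2=O(R^\infty)$. Since $H'=G-\int G$, we get $\|H-A_{\tilde V}\|_\infty=O(R^\infty)$ for a suitable constant in $H$. Finally, $A_{\tilde V}=A+S$ at distance at least $R$ from the $x_j$, and $|A_{\tilde V}-A-S|\le\Lambda+2\|S\|_\infty$ everywhere.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:unbiased}}\label{subsec:unbiased}

\begin{proof}
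Let $w$ be the multiple of $\nu_Re^V$ such that $\int\ln w=0$. It solves $\nabla\cdot(e^{-V}(\nabla w-w\E_R))=0$. Testing against $1/w$, as in Moser's logarithmic estimate, gives $\|\nabla\ln w\|_{L^2(\mu)}\le\|\E_R\|_{L^2(\mu)}$. The right-hand side tends to zero because $2<n$, so $\ln w\to0$ in $L^2$.

Near any point other than the $(x_j,y_j)$, and for small $R$, the function $w$ is a positive solution of the fixed equation $\nabla\cdot(e^{-V}\nabla w)=0$. Harnack's inequality and the interior H\"older estimate \cite[Theorems~8.20 and~8.22]{GT} show that $\ln w$ is locally bounded and equicontinuous there. Hence $w\to1$ locally uniformly. It remains to integrate $we^{-V}$ in $y$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:profile}}\label{subsec:profile}

\begin{proof}
Suppose that $\pi$ is a smooth positive flat density, $H$ a smooth function on $\IT^m$, and $J$ a smooth vector field with
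\begin{equation}\label{eq:J}
\nabla\cdot J=0,\qquad\int_{\IT^d}J_1\,\dd y=0 .
\end{equation}
Then the force
\begin{equation}\label{eq:F}
\F=\nabla\ln\pi-\nabla H+J/\pi
\end{equation}
satisfies $-\int\F_1\pi\,\dd y=\nabla H$ and $(\F+\nabla H)\pi-\nabla\pi=J$. So $(\pi,\nabla H)$ is stationary for both algorithms. We choose $\pi$, $H$ and $J$ in turn.

\medskip\noindent\textbf{Step 1:} The density and the profile. By approximation we may assume that $U=A^*-A$ is smooth. Let $h=\varepsilon/2$. By Sard's theorem there is $u_0$ such that $u_0+h\IZ$ contains no critical value of $U$. Then $\Sigma=U^{-1}(u_0+h\IZ)$ is a compact hypersurface of $\IT^m$, possibly empty. Set
\[
\alpha_R(u)=\sum_{k\in\IZ}a\Big(\frac{u-u_0-kh}R\Big),\qquad W=-\Lambda\,\alpha_R(U(x))\,b(y/R),\qquad\pi=\pi_{V+W}.
\]
The support $\mathcal T$ of $\alpha_R\circ U$ lies within distance $CR$ of $\Sigma$, so $|\mathcal T|\le CR$. Define
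\[
\Theta(u)=\int_{\IT^d}e^{\Lambda\alpha_R(u)b(y/R)}\dd y,\qquad\iota=\frac h{\int_0^h\Theta},\qquad S(u)=\iota\int_0^u\Theta .
\]
The function $\Theta$ is $h$-periodic. In each period it attains its maximum on an interval of length at least $R$, and this maximum is at least $|D|e^{\Lambda-1}$. Thus
\begin{equation}\label{eq:iota}
0<S'\le h/R,\qquad\iota=O(R^\infty).
\end{equation}
Since $S(kh)=kh$ for $k\in\IZ$, we also have $|S(u)-u|\le h$. Let $H=A_{V+W}+S\circ U$. By Lemma~\ref{lem:well}(i), for small $R$,
\[
\|H-A^*\|_p\le h+\Lambda|\mathcal T|^{1/p}\le\varepsilon .
\]

\medskip\noindent\textbf{Step 2:} The current. Choose a smooth function $\gamma$ on $\IT^n$, independent of $R$, such that
\[
\gamma(x,y)=\frac{\pi_V(x,y)}{\pi_V(x,0)}\quad\text{for }x\in\Sigma,\qquad\nabla_x\cdot(\gamma\nabla U)=0\quad\text{for $x$ near }\Sigma .
\]
To obtain it, solve the linear equation $\nabla U\cdot\nabla_x\gamma=-\gamma\Delta U$ along the gradient lines of $U$, which are transverse to $\Sigma$, and apply a cutoff in $x$. Let $\zeta$ be a smooth probability density supported in $D$, obtained by rescaling a fixed one. Set
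\[
J_1=\iota\big(\gamma(x,y)-\zeta(y)\gamma^\xi(x)\big)\nabla U(x),\qquad J_2=-\nabla_y\Delta_y^{-1}(\nabla_x\cdot J_1).
\]
Since $\int J_1\,\dd y=0$, the field $J_2$ is well defined and \eqref{eq:J} holds. By \eqref{eq:iota}, $\|J\|_\infty=O(R^\infty)$. For small $R$, we have $J_2=0$ when $x\in\mathcal T$.

\medskip\noindent\textbf{Step 3:} The size of the error. The force \eqref{eq:F} has error
\[
\E=-\nabla W-S'(U)\nabla U+J/\pi .
\]
If $x\notin\mathcal T$, then $\nabla W=0$, $\pi=\pi_V$ and $S'(U)=\iota$, so $\E=O(R^\infty)$.

Let $x\in\mathcal T$, and write $\pi=e^{-W}\pi_V/Z(x)$ with $Z=\int e^{-W}\pi_V\,\dd y$. The function $e^{-W}-1$ is nonnegative and supported in $\{|y|\le R\}$. Hence $Z-1=(\pi_V(x,0)+O(R))(\Theta(U)-1)$, and by \eqref{eq:iota},
\begin{equation}\label{eq:Z}
\iota Z=\pi_V(x,0)S'(U)+O(1)=O(1/R).
\end{equation}
It follows that $\iota|\gamma|/\pi\le C/R$. On $D$ we have $\pi\ge\pi_V/e$, so the term of $J/\pi$ containing $\zeta$ is $O(R^\infty)$. Therefore $|J|/\pi\le C/R$ and $|\E|\le C\Lambda/R$.

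If $x\in\mathcal T$ and $|y|\ge R$, the leading terms cancel. Indeed $\gamma/\pi_V=1/\pi_V(x,0)+O(R)$ there, so \eqref{eq:Z} gives
\[
\E=\Big(\iota Z\frac\gamma{\pi_V}-S'(U)\Big)\nabla U=O(1).
\]
Altogether $\|\E\|_q^q\le C\Lambda^qR^{d+1-q}+CR$, which tends to zero since $q<d+1$.

\medskip\noindent\textbf{Step 4:} Linear stability. The linearized equation is
\[
\partial_t\eta=\Delta\eta-\nabla\cdot\big((\F+\nabla H)\eta+\dot B\pi\big),\qquad\dot B=-\mathsf P\int\F_1(\eta-\eta^\xi\pi)\,\dd y .
\]
Integrating in $y$ shows that $\eta^\xi$ solves the heat equation. Thus $\eta-\eta^\xi\pi$ solves the linearized equation with an exponentially decaying source of zero marginal. By Duhamel's formula, it suffices to prove a uniform exponential decay when $\eta^\xi=0$.

Write $\eta=\varphi\pi$, and take norms and scalar products in $L^2(\pi)$. Differentiating $\int\varphi\pi\,\dd y=0$ gives $\Pi\nabla\varphi=-\Pi(\varphi\nabla\ln\pi)$. By \eqref{eq:F}, $\dot B=\Pi(\nabla\varphi-\varphi J/\pi)$. Consequently
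\[
\frac12\frac\dd{\dd t}\|\varphi\|^2=-\|\nabla\varphi\|^2+\langle\dot B,\nabla\varphi\rangle=-\|(\Id-\Pi)\nabla\varphi\|^2-\langle\Pi(\varphi J/\pi),\Pi\nabla\varphi\rangle .
\]
By Lemma~\ref{lem:well}(ii), $\|(\Id-\Pi)\nabla\varphi\|^2\ge\|\nabla_y\varphi\|^2\ge R^{d+1}\|\varphi\|^2$. On the other hand,
\[
\|\Pi\nabla\varphi\|\le\frac{C\Lambda}R\|\varphi\|,\qquad\|\Pi(\varphi J/\pi)\|^2\le\sup\frac{|J|^2}\pi\,\|\varphi\|^2=O(R^\infty)\|\varphi\|^2,
\]
where the second bound is the Cauchy--Schwarz inequality in $y$. For small $R$ we conclude that $\frac{\dd}{\dd t}\|\varphi\|^2\le-R^{d+1}\|\varphi\|^2$.
\end{proof}

\section{Robustness above the critical exponent}\label{sec:upper}

Proposition~\ref{prop:post} is proved in Section~\ref{subsec:post}. In Section~\ref{subsec:apriori} we use the flat histogram to bound $\pi$ in Lebesgue spaces, which gives Theorem~\ref{thm:range}(i). Section~\ref{subsec:cor} deduces Corollary~\ref{cor}.

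\subsection{Proof of Proposition~\ref{prop:post}}\label{subsec:post}

\begin{proof}
The second inequality is Jensen's. For the first, let $X$ be the space of functions or vector fields on $\IT^n$ with norm $\|g\|_X=\|\int|g|\,\dd y\|_p$. Set
\[
\mathsf M\eta=\mathsf P\int\nabla_xV\,\eta\,\dd y .
\]
Then $\|\mathsf M\eta\|_p\le C\|\eta\|_X$ and $\mathsf M\pi_V=\nabla A$. In a stationary state,
\[
B-\nabla A=\mathsf M(\pi-\pi_V)-\Pi\E,\qquad\|\Pi\E\|_p\le C\|\E\pi\|_X .
\]
It is therefore enough to prove that $\|\pi-\pi_V\|_X\le C\|\E\pi\|_X$. Subtracting the equations for $\pi$ and $\pi_V$ gives
\begin{equation}\label{eq:diff}
\pi-\pi_V=\mathcal K\big[(\pi-\pi_V)\nabla\ln\pi_V+\pi\,\mathsf M(\pi-\pi_V)+g\big],\qquad g=\pi(\Id-\Pi)\E .
\end{equation}
By flatness, $\|\pi v\|_X=\|v\|_p$ whenever $v$ depends on $x$ only. In particular $\|g\|_X\le C\|\E\pi\|_X$.

\medskip\noindent\textbf{Step 1:} Compactness. Translations are isometries of $X$, so the convolution with a kernel $k$ has norm at most $\|k\|_1$ on $X$. Approximating the kernel of $\mathcal K$ in $L^1$ by trigonometric polynomials shows that $\mathcal K$ is compact on $X$.

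Suppose that the estimate fails. Then there are flat densities $\pi_k$ solving \eqref{eq:diff} with sources $g_k$, such that $\tau_k=\|\pi_k-\pi_V\|_X\in(0,2]$ and $\|g_k\|_X/\tau_k\to0$. By \eqref{eq:diff}, $\eta_k=(\pi_k-\pi_V)/\tau_k$ is the image under $\mathcal K$ of a bounded sequence of $X$. Along a subsequence, $\eta_k\to\eta$ in $X$ and $\tau_k\to\tau$. We have $\|\eta\|_X=1$ and $\eta^\xi=0$, and $\pi_k$ converges in $X$ to the flat density $\bar\pi=\pi_V+\tau\eta$. Moreover
\[
\|\pi_k\mathsf M\eta_k-\bar\pi\,\mathsf M\eta\|_1\le\|\mathsf M(\eta_k-\eta)\|_1+\int_{\IT^m}|\mathsf M\eta|\int_{\IT^d}|\pi_k-\bar\pi|\,\dd y\,\dd x\to0,
\]
by dominated convergence, as the inner integral is at most $2$. In the limit,
\begin{equation}\label{eq:limit}
\Delta\eta=\nabla\cdot\big(\eta\nabla\ln\pi_V+\bar\pi\,\mathsf M\eta\big).
\end{equation}
The field in parentheses is integrable, so $\eta\in L^s$ for some $s>1$. We show that $\eta=0$, which contradicts $\|\eta\|_X=1$.

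\medskip\noindent\textbf{Step 2:} The case $\tau>0$. Equation \eqref{eq:limit} reads $\Delta\bar\pi=\nabla\cdot((-\nabla V+\mathsf M\bar\pi)\bar\pi)$. As $\bar\pi$ is flat, this drift belongs to every $L^s$, $s<\infty$. Iterating \eqref{eq:CZ} and the Sobolev embedding gives $\bar\pi\in W^{1,s}$ for all $s<\infty$. A probability solution in $W^{1,2}$ with drift in $L^s$, $s>n$, is bounded below \cite[Proposition~4]{LMM}. So $\bar\pi$ is a stationary state for the force $-\nabla V$, and $\bar\pi=\pi_V$ by Lemma~\ref{lem:fisher}.

\medskip\noindent\textbf{Step 3:} The case $\tau=0$. Now $\bar\pi=\pi_V$. Since $\mathsf M$ is bounded on $L^s$ for $1<s<\infty$, the same iteration gives $\eta\in W^{1,2}$. Write $\eta=\varphi\pi_V$, and let $\Pi$ be the projection associated with $\pi_V$. Differentiating $\int\varphi\pi_V\,\dd y=0$ gives $\mathsf M\eta=\Pi\nabla\varphi$. Thus \eqref{eq:limit} becomes $\nabla\cdot(\pi_V(\Id-\Pi)\nabla\varphi)=0$. Testing against $\varphi$ yields $(\Id-\Pi)\nabla\varphi=0$, so $\nabla_y\varphi=0$. Together with $\eta^\xi=0$, this gives $\varphi=0$.
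\end{proof}

\subsection{Proof of Theorem~\ref{thm:range}(i)}\label{subsec:apriori}

Estimating a density through \eqref{eq:CZ} and the integrability of the drift with respect to that density is classical; see e.g.\ \cite[Section~4]{BPS}. Flatness adds two things. The bias satisfies the same H\"older inequality as the force, and interpolation can be performed in dimension $d$ instead of $n$.

\begin{lem}\label{lem:holder}
Let $1<s\le q<\infty$ and $\frac1s=\frac1q+\frac1t$. For every bounded flat density $\pi$ and every vector field $f\in L^q$,
\[
\|\pi(\Id-\Pi)f\|_s\le C\|f\|_q\|\pi\|_t,
\]
with $C$ independent of $\pi$ and $f$.
\end{lem}

\begin{proof}
Let $\sigma=q/t'$. Then $\sigma>1$ and $\frac1s=\frac1\sigma+\frac1{t\sigma'}$. By H\"older's inequality, used twice, and the boundedness of $\Pi$ on $L^\sigma(\pi)$,
\[
\|\pi(\Id-\Pi)f\|_s\le\|(\Id-\Pi)f\|_{L^\sigma(\pi)}\|\pi\|_t^{1/\sigma'}\le C\|f\|_{L^\sigma(\pi)}\|\pi\|_t^{1/\sigma'}\le C\|f\|_q\|\pi\|_t .\qedhere
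\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:range}(i)]
Since Lebesgue norms on the torus increase with the exponent, it suffices to treat the cases $q=p+d$, $q=p>n$ and $q=p=n$. We assume $\|\E\|_q\le1$, so that $\|\F\|_q\le C$. By Proposition~\ref{prop:post}, we have to show that $\|\E\pi\|_X\le C\|\E\|_q$.

A stationary state solves $\Delta\pi=\nabla\cdot(\pi(\Id-\Pi)\F)$. For $s$ and $t$ as in Lemma~\ref{lem:holder}, \eqref{eq:CZ} gives
\begin{equation}\label{eq:grad}
\|\nabla\pi\|_s\le C\|\F\|_q\|\pi\|_t .
\end{equation}

\medskip\noindent\textbf{Step 1:} The case $q=p+d$. Take $t=q/d$ and $s=q/(d+1)$. Note that $s>1$ precisely because $q>d+1$. For each $x$, the function $\pi(x,\cdot)$ has unit mass. The Gagliardo--Nirenberg inequality on $\IT^d$ therefore reads
\[
\|\pi(x,\cdot)\|_t\le C\big(1+\|\nabla_y\pi(x,\cdot)\|_s^{d/(d+1)}\big).
\]
Raise it to the power $t$, integrate in $x$ and use \eqref{eq:grad}:
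\[
\|\pi\|_t^t\le C\big(1+\|\nabla\pi\|_s^s\big)\le C\big(1+\|\F\|_q^s\|\pi\|_t^s\big).
\]
Since $t-s=s/d>0$, we get $\|\pi\|_{q/d}\le C(1+\|\F\|_q^d)$. Hence
\[
\|\E\pi\|_X\le\|\E\|_{L^p(\pi)}\le\|\E\|_q\|\pi\|_{q/d}^{1/p}\le C\|\E\|_q .
\]

\medskip\noindent\textbf{Step 2:} The case $q=p>n$. Take $t=\infty$ and $s=q$. The Gagliardo--Nirenberg inequality on $\IT^n$ gives $\|\pi\|_\infty\le C(1+\|\nabla\pi\|_q^\vartheta)$ for some $\vartheta<1$. With \eqref{eq:grad}, this bounds $\|\pi\|_\infty$. Thus $\|\E\pi\|_X\le\|\E\|_{L^p(\pi)}\le C\|\E\|_p$.

\medskip\noindent\textbf{Step 3:} The case $q=p=n$. Take $t=2n^2$ and $\frac1s=\frac1n+\frac1t$, so that $n-1<s<n$. Write $\F=\E-\nabla V$. Apply Lemma~\ref{lem:holder} to $\E$ with the exponents $(n,t)$, and to $\nabla V$ with the exponents $(2n,t_1)$, where $\frac1{t_1}=\frac1t+\frac1{2n}$. With the Sobolev inequality, we obtain
\[
\|\pi\|_t\le1+C\|\nabla\pi\|_s\le1+C\|\E\|_n\|\pi\|_t+C\|\pi\|_{t_1}.
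\]
As $\|\pi\|_1=1$, we have $\|\pi\|_{t_1}\le\|\pi\|_t^\vartheta$ for some $\vartheta<1$. If $\|\E\|_n$ is small enough, it follows that $\|\pi\|_{W^{1,s}}\le C$.

Since $n-s<d$, the restriction to $\{x\}\times\IT^d$ is bounded from $W^{1,s}(\IT^n)$ to $L^{ds/(n-s)}(\IT^d)$, uniformly in $x$ \cite[Theorem~4.12]{AF}. Here $ds/(n-s)=2nd\ge n'$, so $\sup_x\|\pi(x,\cdot)\|_{n'}\le C$. H\"older's inequality in $y$ then gives $\|\E\pi\|_X\le C\|\E\|_n$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}\label{subsec:cor}

\begin{proof}
The field $\nabla(H-A)$ is the Helmholtz projection of $B-\nabla A$, so $\|\nabla(H-A)\|_p\le C\|B-\nabla A\|_p$ for $1<p<\infty$. Under the assumptions of (i), there is $p>1$ with $q\ge q_*(p)$. The claim follows from Theorem~\ref{thm:range}(i) and the Poincar\'e--Wirtinger inequality.

For (ii), apply Theorem~\ref{thm:range}(i) with $p=n$. Since $n>m$, Morrey's inequality on $\IT^m$ gives $\|H-A\|_\infty+\|\pi-\pi_V\|_1\le C\|\E\|_n$, for a suitable constant in $H$. Hence $\|e^{-H}\pi-e^{-V}\|_1\le C\|\E\|_n$, which proves (ii).

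Finally, let $q<n$ and $\E=-\nabla W$, with $W=-\Lambda a(|x|/R)b(y/R)$. Then $\|\E\|_q\to0$, and $e^{-H}\pi\propto e^{-V-W}$ by Lemma~\ref{lem:fisher}. The integral of $e^{-V-W}$ over the support of $W$ is at least $cR^m|D|e^{\Lambda}$, which tends to infinity. If $\psi$ is the indicator function of this support, then $\hat I_\psi\to1$ while $\int\psi\,\dd\mu\to0$.
\end{proof}

\end{document}
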